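# FINDING SOLUTIONS OF BOUNDED LINEAR MATRIX INEQUALITIES WITHIN A LOGARITHMIC FACTOR OF THE WORST-CASE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case rank of a linear matrix inequality (LMI) is the smallest number $r$ such that a solution of rank at most $r$ exists for every feasible right-hand side. Any rank bound that depends only on the constraint matrices, such as the treewidth bound or the Barvinok–Pataki bound, is at least $r$. We show that, for every LMI with $p$ constraints and a bounded feasible set, convex optimization comes within a logarithmic factor of $r$, without knowing $r$ or the structure responsible for it. A sequence of semidefinite programs with random weights, solved exactly, almost surely yields a solution of rank at most $r+(r+\frac12)\ln\big(\frac12+\frac{p}{r(r+1)}\big)$. Given a certificate of boundedness, a deterministic variant attains rank $O(r\log(2+p/r^2))$ and accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. In particular, for every $n$-vertex graph $\mathcal G$, positive semidefinite completions of rank $O(\mathrm{gd}(\mathcal G)\log 2n)$ can be computed to any accuracy in polynomial time, where gd is the Gram dimension. The results are also applied to hidden sparsity, sums of squares and nuclear norm minimization.

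## 1. Introduction

Given real symmetric $n\times n$ matrices $\mathbf M_1,\dots,\mathbf M_p$ and scalars $a_1,\dots,a_p$, consider the problem

$$\text{find }\ \mathbf X\succeq0\quad\text{subject to}\quad \operatorname{trace}\{\mathbf M_k\mathbf X\}\le a_k,\qquad k=1,\dots,p.\tag{1.1}$$

Several theorems guarantee a low-rank solution whenever (1.1) is feasible. Rank $\sqrt{2p}$ always suffices [2, 3]. Rank $\mathrm{tw}(\mathcal G)+1$ suffices, where $\mathcal G$ is the sparsity graph of the constraints and tw is the treewidth [1, 4]. Other bounds exploit sparse plus low-rank structure [5] or sign patterns [6]. All of them are upper estimates of one quantity.

**Definition 1.1.** The *worst-case rank* of (1.1) is the smallest integer $r\ge1$ such that (1.1) has a solution of rank at most $r$ for every $(a_1,\dots,a_p)$ for which it is feasible.

Finding the promised solution usually requires finding the structure first. Madani, Sojoudi, Fazelnia and Lavaei [1] reach rank $\mathrm{tw}(\mathcal G)+1$ with a convex program built from an optimal tree decomposition, which is NP-hard to compute. In their Section 6, they ask what can be guaranteed in polynomial time without such an analysis. Their answer is the bound $2(n-\mathrm{msr}_{\mathbb H}(\mathcal G))$, where $\mathrm{msr}_{\mathbb H}$ is the complex minimum semidefinite rank. This bound can be vacuous at treewidth two.

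We prove that, for bounded problems, one method that performs no structural analysis matches every possible bound on the worst-case rank, up to a logarithmic factor. Write $\ln^+x=\max\{\ln x,0\}$.

**Theorem 1.2.** *Suppose that (1.1) is feasible and that $\sum_k\lambda_k\mathbf M_k\succ0$ for a positive vector $\lambda$. Let $r$ be its worst-case rank.*

*a) A sequence of at most $\sqrt{2p}$ semidefinite programs with Gaussian weights, solved exactly, yields with probability one a solution of rank at most*
$$r+\Big(r+\frac12\Big)\ln\Big(\frac12+\frac p{r(r+1)}\Big).$$

*b) Given rational data, a rational such $\lambda$, and $\varepsilon\in(0,1)$, a deterministic algorithm finds a rational matrix $\mathbf Y$ with at most*
$$r\big(7+3\ln^+(p/r^2)\big)$$
*columns such that $\mathbf Y\mathbf Y^{\rm T}$ violates no constraint by more than $\varepsilon$. Its running time is polynomial in the input length and $\log(1/\varepsilon)$.*

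*Neither method is given $r$.*

For a feasible problem, $\lambda$ exists exactly when the feasible set is bounded. The benchmark is the worst right-hand side, not the given one, for which rank minimization is NP-hard [7]. In this respect the theorem resembles Bansal's algorithm [8], which competes with hereditary discrepancy.

The proof also shows that counting dimensions on the faces of a cone determines $r$ up to the same logarithmic factor (Corollary 4.3). To our knowledge, neither statement was known for general bounded LMIs.

Several ingredients come from earlier work. Enlarging the matrix and optimizing a weighted sum of free entries is the device of [1]. Subtracting terms along a chain of faces is Carathéodory's argument, which Ito and Lourenço [9] use to bound the number of terms by the length of the longest chain. The new point is a choice of terms that forces the dimensions in the chain to decrease geometrically. Its analysis combines a perturbation in the style of [2, 3] with a parameter count familiar from sums of squares [10], and parallels Irani's analysis of first-fit coloring [11]. The potential in Section 5 is the regularized log-determinant of [12], which is maximized here instead of minimized.

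### 1.1. Low-rank Positive Semidefinite Matrix Completion

If the diagonal and the entries on the edges of $\mathcal G$ are prescribed, the worst-case rank is the Gram dimension $\mathrm{gd}(\mathcal G)$ of Laurent and Varvitsiotis [4]. Constructions for $\mathrm{gd}(\mathcal G)\le4$, and for the related 3-realizable graphs, rest on lists of forbidden minors [4, 13, 14]. For general graphs, the approximate tree decompositions of [15] give rank $O(k\sqrt{\log k})$ at treewidth $k\geq 2$.

Corollary 6.1 gives rank $\mathrm{gd}(\mathcal G)\big(7+3\ln(n/\mathrm{gd}(\mathcal G))\big)$ for every graph, to any accuracy. This can be polynomially smaller than the treewidth itself. When the Gram dimension and the treewidth are comparable, tree decompositions may still give the better bound.

### 1.2. Sums of Squares

For sums of squares from a given space of polynomials, the worst-case rank is the Pythagoras number. Local optimization with that many squares has no spurious local minima for univariate polynomials [16], but it can have them in other cases [17]. Corollary 6.3 comes within a logarithmic factor of the Pythagoras number, to any accuracy, for every explicitly given space.

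### 1.3. Simple Illustrative Examples

**Example 1.** Suppose that only the diagonal of $\mathbf X$ is prescribed. Border $\mathbf X$ with a column $y$ and a corner entry $1$, and maximize $g^{\rm T}y$ over all positive semidefinite bordered matrices. If no $g_i$ is zero, then $y_i=\operatorname{sign}(g_i)\sqrt{X_{ii}}$, and $yy^{\rm T}$ is a completion. For other constraints, $yy^{\rm T}$ accounts for only part of the data. Our first method subtracts that part and repeats.

**Example 2.** Let $\mathcal G$ consist of $(n-1)/2$ triangles sharing one vertex. Adding the all-ones matrices of the triangles shows that $\mathrm{msr}_{\mathbb H}(\mathcal G)\le(n-1)/2$. Hence $2(n-\mathrm{msr}_{\mathbb H}(\mathcal G))>n$. Since $\mathrm{gd}(\mathcal G)=3$, our bound is $O(\log n)$.

**Example 3.** Let $\mathcal G$ consist of $k$ disjoint cubic expanders with $k$ vertices each. Both $\mathrm{tw}(\mathcal G)$ and $\sqrt{2p}$ have order $k$, whereas $\mathrm{gd}(\mathcal G)\le\sqrt{5k}$ by [2, 3] applied to each component. Our bound is $O(\sqrt k\log k)$. It remains valid after an unknown change of basis makes all constraints dense.

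## 2. Notations and Definitions

The symbols $\mathbb S_n$ and $\mathbb S_n^+$ stand for the symmetric and the positive semidefinite $n\times n$ matrices. For a subspace $U\subseteq\mathbb R^n$, the sets $\mathbb S(U)$ and $\mathbb S^+(U)$ consist of their members with range in $U$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Put
$$\pi(\mathbf X)=\big(\operatorname{trace}\{\mathbf M_k\mathbf X\}\big)_{k=1}^p,\qquad K=\pi(\mathbb S_n^+).$$
We work with the equality form
$$\text{find }\ \mathbf X\succeq0\quad\text{subject to}\quad\pi(\mathbf X)=b,\tag{2.1}$$
whose solution set is denoted by $\mathcal F(b)$. Its worst-case rank, defined as in Definition 1.1, is denoted by $\mathrm{wr}(\pi)$.

**Definition 2.1.** The system (2.1) is *bounded* if some linear combination of $\mathbf M_1,\dots,\mathbf M_p$ is positive definite.

In that case every $\mathcal F(b)$ is compact, and $\mathcal F(0)=\{0\}$.

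**Lemma 2.2.** *The equality system with matrices $\mathbf M_k\oplus e_ke_k^{\rm T}\in\mathbb S_{n+p}$ and right-hand side $a$ has the same worst-case rank as (1.1). The leading $n\times n$ block of each of its solutions solves (1.1). It is bounded under the assumption of Theorem 1.2.*

*Proof.* The leading block of a solution solves (1.1) and has no larger rank. Conversely, let $\mathbf Y\mathbf Y^{\rm T}$ solve (1.1), where $\mathbf Y$ has at least one column. Append the square roots of the $p$ slacks to the first column, and zeros to the others. This gives a factor of a solution of the equality system with the same number of columns. Finally, $\sum_k\lambda_k(\mathbf M_k\oplus e_ke_k^{\rm T})\succ0$. □

This conversion does not change $p$. In Sections 3–5, the system (2.1) is assumed to be bounded.

## 3. Connection Between Worst-Case Rank and Dimension

For $b\in K$, let $U(b)$ be the sum of the ranges of all matrices in $\mathcal F(b)$. Averaging finitely many solutions gives a matrix $\mathbf X_b\in\mathcal F(b)$ whose range is $U(b)$. Define
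$$L(b)=\pi\big(\mathbb S(U(b))\big),\qquad K(b)=\pi\big(\mathbb S^+(U(b))\big),$$
and let $u(b)=\dim U(b)$ and $d(b)=\dim L(b)$. The cone $K(b)$ has nonempty interior in $L(b)$. It is the smallest face of $K$ containing $b$.

The matrices of rank at most $r$ in $\mathbb S_u^+$ form a finite union of manifolds, the largest of which has dimension
$$\varphi_r(u)=\begin{cases}u(u+1)/2,&u\le r,\\ ru-r(r-1)/2,&u\ge r.\end{cases}$$

**Definition 3.1.** The *dimension count* $\mathrm{dc}(\pi)$ is the smallest integer $r\ge1$ such that
$$d(b)\le\varphi_r(u(b))\quad\text{for every }b\in K.\tag{3.1}$$

**Lemma 3.2.** *If $d(b)>\varphi_r(u(b))$, then almost every right-hand side in $K(b)$, with respect to Lebesgue measure on $L(b)$, has no solution of rank at most $r$. Consequently, $\mathrm{dc}(\pi)\le\mathrm{wr}(\pi)$.*

*Proof.* Let $c=\pi(\mathbf X)$ with $\mathbf X\in\mathbb S^+(U(b))$. Choose $\tau>0$ with $\mathbf X_b\succeq\tau\mathbf X$. For every $\mathbf X'\in\mathcal F(c)$,
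$$(\mathbf X_b-\tau\mathbf X)+\tau\mathbf X'\in\mathcal F(b),$$
so the range of $\mathbf X'$ lies in $U(b)$. The points of $K(b)$ having a solution of rank at most $r$ therefore lie in a linear image of finitely many manifolds of dimension at most $\varphi_r(u(b))<d(b)$. This image has measure zero in $L(b)$. □

## 4. Low-Rank Solutions via Extreme Points

**Optimization A:** *Given $b\in K$ and $g\in\mathbb R^n$, solve*
$$\underset{\mathbf X,\,y}{\text{maximize}}\ \ g^{\rm T}y\qquad\text{subject to}\qquad\pi(\mathbf X)=b,\quad\begin{bmatrix}\mathbf X&y\\y^{\rm T}&1\end{bmatrix}\succeq0.$$

By the Schur complement, the feasible values of $y$ form the compact convex set
$$C(b)=\{y\mid b-\pi(yy^{\rm T})\in K\}.$$
The support function of $C(b)$ is differentiable almost everywhere. Hence, for almost every $g$, all solutions of Optimization A have the same $y$, and this $y$ is an extreme point of $C(b)$.

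The next lemma shows that subtracting an extreme point lowers $d$ by more than the largest rank of a solution of the remaining problem.

**Lemma 4.1.** *Let $b\in K\setminus\{0\}$, let $y$ be an extreme point of $C(b)$, and put $b'=b-\pi(yy^{\rm T})$. Then*
$$d(b)\ge d(b')+u(b')+1.\tag{4.1}$$

*Proof.* Write $U=U(b)$, $U'=U(b')$ and $\mathbf X'=\mathbf X_{b'}$. Since $\mathbf X'+yy^{\rm T}\in\mathcal F(b)$, we have $U'\subseteq U$ and $y\in U$. Thus
$$L^*=L(b')+\{\pi(yz^{\rm T}+zy^{\rm T})\mid z\in U'\}$$
is a subspace of $L(b)$.

We first show that $\dim L^*=d(b')+u(b')$. Otherwise there are a nonzero $z\in U'$ and a matrix $\mathbf B\in\mathbb S(U')$ with $\pi(yz^{\rm T}+zy^{\rm T})=\pi(\mathbf B)$. Then
$$b-\pi\big((y+\tau z)(y+\tau z)^{\rm T}\big)=\pi\big(\mathbf X'-\tau\mathbf B-\tau^2zz^{\rm T}\big).$$
Because $\mathbf X'$ is positive definite on $U'$, the matrix on the right is positive semidefinite for small $|\tau|$. So $y+\tau z\in C(b)$ for small $\tau$ of both signs, contrary to extremality.

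It remains to show that $L^*\ne L(b)$. The set $C(b)$ contains a neighborhood of $0$ in $U\neq\{0\}$, so $y\ne0$. If $b'$ were interior to $K(b)$ in $L(b)$, then $b'-\tau\pi(yy^{\rm T})\in K$ for some $\tau>0$. This would give $\sqrt{1+\tau}\,y\in C(b)$, again contrary to extremality.

Hence some nonzero linear functional $\ell$ on $L(b)$ is nonnegative on $K(b)$ and vanishes at $b'$. The bilinear form
$$(x,x')\mapsto\ell\big(\pi(xx'^{\rm T}+x'x^{\rm T})\big)$$
is positive semidefinite on $U$. Since $\ell(\pi(\mathbf X'))=0$, its kernel contains $U'$. Therefore $\ell$ vanishes on $L^*$, and $L^*\ne L(b)$. □

Define
$$R(r,p)=r+\frac{\ln\big(\frac12+\frac p{r(r+1)}\big)}{\ln(1+1/r)}.$$

**Theorem 4.2.** *Let $b_0=b\in K$. As long as $b_{j-1}\neq0$, choose any extreme point $y_j$ of $C(b_{j-1})$ and put $b_j=b_{j-1}-\pi(y_jy_j^{\rm T})$.*

*a) The procedure stops after $t$ steps, where $t(t+1)/2\le p$, and $\sum_{j=1}^ty_jy_j^{\rm T}$ solves (2.1).*

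*b) If $r\ge\mathrm{dc}(\pi)$ is an integer with $r(r+1)/2\le p$, then $t\le R(r,p)$. Both $r=\mathrm{dc}(\pi)$ and $r=\mathrm{wr}(\pi)$ meet these conditions.*

*Proof.* By Lemma 4.1, $d(b_j)$ decreases strictly. So $b_t=0$ for some $t$, and the sum solves (2.1).

Number the steps backward, setting $d_i=d(b_{t-i})$ and $u_i=u(b_{t-i})$. Then
$$d_0=0,\qquad d_t\le p,\qquad d_{i+1}\ge d_i+u_i+1.$$
We always have $d_i\le u_i(u_i+1)/2$. Thus $d_i\ge i(i+1)/2$ implies $u_i\ge i$, which implies $d_{i+1}\ge(i+1)(i+2)/2$. By induction, $d_i\ge i(i+1)/2$ and $u_i\ge i$ for all $i\le t$. This proves Part (a). Applied to all $b\in K$, Part (a) and Lemma 3.2 give the last sentence of Part (b).

For the bound, put $c=r(r+1)/2$. Since $R(r,p)\ge r$, we may assume $t>r$. For $r\le i<t$ we have $u_i\ge r$, and (3.1) becomes
$$d_i+c\le r(u_i+1).$$
It follows that $d_{i+1}+c\ge(1+1/r)(d_i+c)$. Starting from $d_r\ge c$, we obtain
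$$p+c\ge2c\,(1+1/r)^{t-r},$$
which is equivalent to $t\le R(r,p)$. □

Theorem 1.2(a) follows by solving Optimization A with a fresh Gaussian vector at each step, and using Lemma 2.2 and $\ln(1+1/r)\ge1/(r+\frac12)$.

Note that $R(r,p)=r$ when $p=r(r+1)/2$, and that $R(1,p)=\log_2(p+1)$.

**Corollary 4.3.** *Every bounded system satisfies*
$$\mathrm{dc}(\pi)\le\mathrm{wr}(\pi)\le R\big(\mathrm{dc}(\pi),p\big).$$

*Proof.* Combine Lemma 3.2 and Theorem 4.2. □

The proof of Theorem 4.2 uses (3.1) only at the points $b_j$. A long run therefore provides a certificate. If $r(r+1)/2\le p$ and $t>R(r,p)$, then almost every right-hand side in one of the visited faces $K(b_j)$ has no solution of rank at most $r$.

The logarithm cannot be removed from Theorem 4.2. The following example adapts the classical bad instance for first-fit coloring [18].

**Example 4.** Let $\mathcal T_1$ be a single vertex. Obtain $\mathcal T_h$ by attaching a new leaf to every vertex of $\mathcal T_{h-1}$. For $h\ge2$, form $\mathcal G$ by replacing each vertex of $\mathcal T_h$ with a $q$-clique and joining adjacent cliques completely. This graph has a $2q$-clique and treewidth $2q-1$. Its completion problem therefore has worst-case rank $r=2q$, and it has $p\le2^hq^2$ constraints.

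For a vertex set $A$, let $b_A$ be the data of the diagonal matrix with diagonal $1_A$. Let $J$ be a maximal independent subset of $A$. Then $b_A-\pi(1_J1_J^{\rm T})=b_{A\setminus J}$, so $1_J\in C(b_A)$.

Every $y\in C(b_A)$ vanishes outside $A$ and has $|y_v|\le1$. If $y_v=1$, then row $v$ of any completion of the remaining data is zero, which forces $y_w=0$ at all neighbors $w$ of $v$. Hence $1_J$ is the unique maximizer of $\sum_{v\in J}y_v$ over $C(b_A)$, and so it is extreme.

Start from the identity matrix, and let $J$ contain one vertex from each of the newest leaf cliques. After $q$ such steps, the instance for $h-1$ remains. The whole run produces $qh$ vectors with disjoint supports. The resulting rank is
$$qh\ge\frac r2\big(2+\log_2(p/r^2)\big).$$

## 5. Low-Rank Solutions in Polynomial Time

Theorem 4.2 requires exact solutions, because an arbitrarily small error can make $U(b_j)$ the whole space. This section gives a stable method. It keeps a factor $\mathbf Y$ and a positive definite remainder $\mathbf X$. It moves parts of $\mathbf X$ into the existing columns of $\mathbf Y$, and opens a new column only when this is no longer possible.

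**Theorem 5.1.** *There is a deterministic algorithm with the following property. Its input consists of rational $\mathbf M_1,\dots,\mathbf M_p$, a rational $b\in K$, a rational $\lambda$ with $\mathbf\Omega=\sum_k\lambda_k\mathbf M_k\succ0$, and a rational $\varepsilon\in(0,1)$. In time polynomial in the input length, it returns $\mathbf Y\in\mathbb Q^{n\times t}$ such that $\|\pi(\mathbf Y\mathbf Y^{\rm T})-b\|\le\varepsilon$ and*
$$t\le r\big(7+3\ln^+(p/r^2)\big)\qquad\text{for every integer }r\ge\mathrm{wr}(\pi).\tag{5.1}$$

Together with Lemma 2.2, this gives Theorem 1.2(b). Fix $r\ge\mathrm{wr}(\pi)$, which is used only in the analysis.

We use the following standard consequence of the ellipsoid method [19, Section 4.3]. Let a compact convex set be given by a rational LMI in a rational affine space, together with a center and the radii of an inner and an outer ball. Let a concave function on this set have a known Lipschitz constant and be computable to any accuracy in polynomial time. Then a rational point of the set with value within $\xi$ of the maximum can be found in time polynomial in the length of these data and $\log(1/\xi)$. (One optimizes over the hypograph and moves the output slightly toward the center to make it exactly feasible.)

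### 5.1. Normalization and Centering

Every $\mathbf X\succeq0$ satisfies
$$\operatorname{trace}\{\mathbf X\}\le\operatorname{trace}\{\mathbf\Omega^{-1}\}\,\lambda^{\rm T}\pi(\mathbf X).$$
Minimizing $\|\pi(\mathbf X)-b\|$ under an explicit trace bound therefore gives a rational $\mathbf X^{\rm ref}\succ0$ with $\|\pi(\mathbf X^{\rm ref})-b\|\le\varepsilon/2$. Replace $b$ by $\pi(\mathbf X^{\rm ref})$ and $\varepsilon$ by $\varepsilon/2$.

Next, scale the $\mathbf M_k$ down, divide $\mathbf X^{\rm ref}$ by a power of $4$, and adjust $b$ and $\varepsilon$ accordingly. This leaves $\mathrm{wr}(\pi)$ unchanged, and we may assume
$$\|\pi(\mathbf X)\|\le\|\mathbf X\|\ \text{ on }\mathbb S_n,\qquad\operatorname{trace}\{\mathbf X\}\le1\ \text{ on }\mathcal F(b).\tag{5.2}$$

For positive semidefinite matrices, write $\mathbf X'\sqsubseteq\mathbf X$ if $\pi(\mathbf X)-\pi(\mathbf X')\in K$. Equivalently, $\mathbf X'\preceq\mathbf X''$ for some $\mathbf X''\in\mathcal F(\pi(\mathbf X))$. This relation is transitive, is preserved by addition, and is implied by $\preceq$. Every $\mathbf X\sqsubseteq\mathbf X^{\rm ref}$ has trace at most $1$.

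For an integer $\beta\ge3$, put
$$\delta=2^{-\beta},\quad T=128n\beta,\quad\eta=\frac{\varepsilon}{4T},\quad\theta=\frac{\eta}{2(T+1)},\quad N=\lceil9p/\theta\rceil^p.$$
Choose the smallest such $\beta$ for which
$$10\sqrt{n\delta}\le\frac{\theta}{2Np}.\tag{5.3}$$
Since $\log N=O(p\log(np\beta/\varepsilon))$, we have $\beta=O(p\log(2np/\varepsilon))$. The concave potential
$$f(\mathbf X)=\ln\det(\mathbf I+\mathbf X/\delta)$$
satisfies $0\le f(\mathbf X)\le n\beta$ for $\mathbf X\sqsubseteq\mathbf X^{\rm ref}$.

**Definition 5.2.** A positive definite $\mathbf X\sqsubseteq\mathbf X^{\rm ref}$ is *centered* if
$$\operatorname{trace}\{(\mathbf X+\delta\mathbf I)^{-1}(\mathbf X'-\mathbf X)\}\le\tfrac1{128}\qquad\text{for all }\mathbf X'\sqsubseteq\mathbf X.\tag{5.4}$$

**Lemma 5.3.** *Let $\xi=2^{-18}\delta^2$ and $\gamma=\xi/(2n\beta)$. Given a rational positive definite $\mathbf W\sqsubseteq\mathbf X^{\rm ref}$, one can compute in polynomial time a rational centered $\mathbf X$ with $\pi(\mathbf X)=\pi(\mathbf W)$ and $\mathbf X\succeq\gamma\mathbf W$.*

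*Proof.* Using $\mathbf W$ as the center, compute $\mathbf X^*\in\mathcal F(\pi(\mathbf W))$ that maximizes $f$ within $\xi/2$. By concavity, $\mathbf X=(1-\gamma)\mathbf X^*+\gamma\mathbf W$ maximizes $f$ within $\xi$.

It suffices to check (5.4) for $\mathbf X'\in\mathcal F(\pi(\mathbf W))$. Put
$$\mathbf A=(\mathbf X+\delta\mathbf I)^{-1/2}(\mathbf X'-\mathbf X)(\mathbf X+\delta\mathbf I)^{-1/2},\qquad\tau=2^{-10}\delta^2.$$
Then $\|\mathbf A\|\le2/\delta$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\xi\ge f\big(\mathbf X+\tau(\mathbf X'-\mathbf X)\big)-f(\mathbf X)\ge\tau\operatorname{trace}\{\mathbf A\}-4\tau^2/\delta^2.$$
Hence $\operatorname{trace}\{\mathbf A\}\le\xi/\tau+4\tau/\delta^2=1/128$. □

### 5.2. The Algorithm

For the current pair $(\mathbf X,\mathbf Y)$, define two quadratic forms in a matrix $\mathbf Z$ of the same size as $\mathbf Y$:
$$P(\mathbf Z)=\operatorname{trace}\{\mathbf Z^{\rm T}\mathbf X^{-1}\mathbf Z\}+\eta^{-2}\big\|\pi(\mathbf Y\mathbf Z^{\rm T}+\mathbf Z\mathbf Y^{\rm T})\big\|^2,$$
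$$Q(\mathbf Z)=\operatorname{trace}\{\mathbf Z^{\rm T}(\mathbf X+\delta\mathbf I)^{-1}\mathbf Z\}.$$
A small value of $P$ means that $\mathbf Z\mathbf Z^{\rm T}$ fits inside $\mathbf X$ and that the constraints barely see the cross term. The form $Q$ measures the resulting decrease of the potential.

**Algorithm B:** *Start with a matrix $\mathbf Y$ having no columns, and obtain $\mathbf X$ from $\mathbf X^{\rm ref}$ by Lemma 5.3.*

1. *If $\mathbf X\prec2\delta\mathbf I$, return $\mathbf Y$.*
2. *If $P(\mathbf Z)>2Q(\mathbf Z)$ for all $\mathbf Z\ne0$, append a zero column to $\mathbf Y$. (The condition holds vacuously at the start.)*
3. *Find $\mathbf Z$ with $P(\mathbf Z)\le\frac12$ and $Q(\mathbf Z)\ge\frac1{64}$.*
4. *Round $\mathbf X-\mathbf Z\mathbf Z^{\rm T}$ to a matrix $\mathbf W$ such that*
$$\tfrac14\mathbf X\preceq\mathbf W\preceq\mathbf X-\mathbf Z\mathbf Z^{\rm T},\qquad\|\mathbf X-\mathbf Z\mathbf Z^{\rm T}-\mathbf W\|\le\eta.$$
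5. *Replace $\mathbf Y$ by $\mathbf Y+\mathbf Z$, obtain the new $\mathbf X$ from $\mathbf W$ by Lemma 5.3, and go to Step 1.*

**Lemma 5.4.** *Algorithm B is well defined, performs at most $T$ updates, and can be implemented in polynomial time. Its output satisfies $\|\pi(\mathbf Y\mathbf Y^{\rm T})-b\|\le\varepsilon$.*

*Proof.* After Step 2, some $\mathbf Z\ne0$ has $P(\mathbf Z)\le2Q(\mathbf Z)$. Indeed, if a column was appended, let $\mathbf Z$ be zero except in that column, where it is an eigenvector of $\mathbf X$ with eigenvalue at least $2\delta$. Its cross term vanishes, and $P(\mathbf Z)\le\frac32Q(\mathbf Z)$. In either case, scaling by a power of $2$ gives
$$\tfrac1{16}<P(\mathbf Z)\le\tfrac14,\qquad Q(\mathbf Z)>\tfrac1{32}.\tag{5.5}$$
So Step 3 is possible. Its output has $\mathbf Z\mathbf Z^{\rm T}\preceq\mathbf X/2$, so Step 4 is possible as well.

*Number of updates.* The next centered matrix $\mathbf X^+$ satisfies
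$$\mathbf X^++\mathbf Z\mathbf Z^{\rm T}\sqsubseteq\mathbf X.\tag{5.6}$$
By concavity and (5.4),
$$f(\mathbf X^+)-f(\mathbf X)\le\operatorname{trace}\{(\mathbf X+\delta\mathbf I)^{-1}(\mathbf X^+-\mathbf X)\}\le\tfrac1{128}-Q(\mathbf Z)\le-\tfrac1{128}.$$
There are therefore at most $T$ updates, and hence at most $T$ columns.

*Accuracy.* An update changes $\pi(\mathbf Y\mathbf Y^{\rm T}+\mathbf X)$ by at most $2\eta$: at most $\eta$ from the cross term and at most $\eta$ from Step 4. At termination $\|\pi(\mathbf X)\|\le2\delta\sqrt n\le\varepsilon/2$, by (5.3). The total error is at most $2T\eta+\varepsilon/2=\varepsilon$.

*Bit complexity.* Throughout the run, $\|\mathbf Y\|\le T$ and $\mathbf X\succeq\sigma\mathbf I$, where
$$\sigma=(\gamma/4)^{T+1}/\operatorname{trace}\{(\mathbf X^{\rm ref})^{-1}\}.$$
The number $\log(1/\sigma)$ is polynomially bounded. Symmetric Gaussian elimination on $P-2Q$ performs the test in Step 2 and, after scaling, supplies a rational $\mathbf Z$ satisfying (5.5).

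Both $\sqrt P$ and $\sqrt Q$ are norms bounded by $(\sigma^{-1}+4T^2\eta^{-2})^{1/2}\|\cdot\|$. We can therefore fix a single mesh $h=2^{-B}$, with $B$ polynomially bounded, such that rounding the entries of $\mathbf Z$ to multiples of $h$ changes each norm by at most $1/20$. The rounded matrix meets the requirements of Step 3.

Require also that $2n^2h\le\min\{\eta,\sigma/4\}$. To perform Step 4, round the entries of $\mathbf X-\mathbf Z\mathbf Z^{\rm T}$ symmetrically to multiples of $h$ and subtract $nh\mathbf I$. The matrices $\mathbf Y$ and $\mathbf W$ passed between iterations then have a fixed polynomial length, so the whole computation takes polynomial time. □

### 5.3. The Rank Bound

The following is a stable version of Lemma 3.2.

**Lemma 5.5.** *Let $\mathbf X$ be centered, with exactly $u\ge1$ eigenvalues that are at least $2\delta$. There is a subspace $L\subseteq\mathbb R^p$ of dimension at most*
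$$m=\min\{ru,\ u(u+1)/2\}$$
*such that every point of $D=\{\pi(\mathbf X')\mid\mathbf X'\succeq 0,\ \mathbf X'\sqsubseteq\mathbf X\}$ is within distance $\theta$ of $L$.*

*Proof.* Suppose not. Then $m<p$, and we can choose $v_1,\dots,v_{m+1}\in D$, each at distance more than $\theta$ from the span of its predecessors. The set $D$ is convex and contains $0$, so it contains the $N^{m+1}$ points
$$\frac1{Np}\sum_{i=1}^{m+1}\nu_iv_i,\qquad\nu_i\in\{0,\dots,N-1\}.\tag{5.7}$$
Any two of them are more than $\theta/(Np)$ apart, as one sees from the last index at which their coefficients differ.

Let $U$ be the span of the eigenvectors for the $u$ large eigenvalues, and let $\mathbf\Pi$ be the orthogonal projector onto $U$. Since $r\ge\mathrm{wr}(\pi)$, each $v\in D$ equals $\pi(\mathbf V\mathbf V^{\rm T})$ for some $\mathbf V\in\mathbb R^{n\times r}$. The relation $\sqsubseteq$ depends only on images under $\pi$, so $\mathbf V\mathbf V^{\rm T}\sqsubseteq\mathbf X$. Hence $\|\mathbf V\|\le1$, and (5.4) gives
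$$\|(\mathbf I-\mathbf\Pi)\mathbf V\|^2\le3\delta\operatorname{trace}\{(\mathbf X+\delta\mathbf I)^{-1}\mathbf V\mathbf V^{\rm T}\}\le3\delta(n+1)\le6n\delta.$$
It follows that
$$\|v-\pi(\mathbf\Pi\mathbf V\mathbf V^{\rm T}\mathbf\Pi)\|\le2\sqrt{6n\delta}\le5\sqrt{n\delta}.$$

Associate with $v$ a point $x$ of the unit ball of $\mathbb R^m$. If $m=ru$, take orthonormal coordinates of $\mathbf\Pi\mathbf V\in U^r$. Otherwise, take those of $\mathbf\Pi\mathbf V\mathbf V^{\rm T}\mathbf\Pi\in\mathbb S(U)$. In both cases, any two points of $D$ satisfy
$$\|v-\tilde v\|\le2\|x-\tilde x\|+10\sqrt{n\delta}.$$
By (5.3), the points (5.7) give $N^{m+1}$ points of the unit ball with mutual distances exceeding $\theta/(4Np)$. Comparing volumes,
$$N^{m+1}\le(1+8Np/\theta)^m\le(9Np/\theta)^m.$$
Thus $N\le(9p/\theta)^m$, which contradicts the definition of $N$ because $m<p$. □

Let $t$ be the final number of columns. For $0\le j<t$, let $(\mathbf X_j,\mathbf Y_j)$ be the current pair just before column $j+1$ is appended. Let $U_j$ be the span of the eigenvectors of $\mathbf X_j$ with eigenvalues at least $2\delta$, and put $u_j=\dim U_j$. Step 1 shows that $u_j\ge1$. For $j\ge t$, set $u_j=0$.

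**Lemma 5.6.** *For all $0\le i<j$,*
$$(j-i)\,u_j\le\min\{p,\ ru_i,\ u_i(u_i+1)/2\}.\tag{5.8}$$

*Proof.* We may assume $j<t$. Let $D$ and $L$ be given by Lemma 5.5 for $\mathbf X_i$. It suffices to show that $(j-i)u_j\le\dim L$. Suppose otherwise.

Let $\widetilde{\mathbf Y}$ consist of the last $j-i$ columns of $\mathbf Y_j$. There is a nonzero $n\times(j-i)$ matrix $\mathbf Z$, with columns in $U_j$, for which
$$w=\pi(\widetilde{\mathbf Y}\mathbf Z^{\rm T}+\mathbf Z\widetilde{\mathbf Y}^{\rm T})$$
is orthogonal to $L$. Scale it so that $\operatorname{trace}\{\mathbf Z^{\rm T}\mathbf X_j^{-1}\mathbf Z\}=1$. Then $\mathbf Z\mathbf Z^{\rm T}\preceq\mathbf X_j$.

Consider the updates made between the moments $i$ and $j$. Let $\widetilde{\mathbf Z}_l$ be their parts in columns $i+1,\dots,j$, padded with zeros. There are at most $T$ of them, their sum is $\widetilde{\mathbf Y}$, and repeated use of (5.6) gives
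$$\mathbf X_j+\sum_l\widetilde{\mathbf Z}_l\widetilde{\mathbf Z}_l^{\rm T}\sqsubseteq\mathbf X_i.$$
By the Cauchy–Schwarz inequality,
$$(\widetilde{\mathbf Y}\pm\mathbf Z)(\widetilde{\mathbf Y}\pm\mathbf Z)^{\rm T}\preceq(T+1)\Big(\mathbf Z\mathbf Z^{\rm T}+\sum_l\widetilde{\mathbf Z}_l\widetilde{\mathbf Z}_l^{\rm T}\Big).$$
The images under $\pi$ of the two matrices on the left therefore lie in $(T+1)D$. The vector $w$ is half their difference, so it is within $(T+1)\theta=\eta/2$ of $L$. Since $w\perp L$, we get $\|w\|\le\eta/2$.

Now prepend $i$ zero columns to $\mathbf Z$. For the pair $(\mathbf X_j,\mathbf Y_j)$, the resulting matrix has $P\le1+\frac14$. It has $Q\ge\frac23$, because its columns lie in $U_j$. Thus $P<2Q$, and Step 2 would not have appended column $j+1$. This is a contradiction. □

*Proof of Theorem 5.1.* By Lemma 5.4, only (5.1) remains. We use the three terms of (5.8) in turn.

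The first gives $u_r\le p/r$. The second gives $u_{i+3r}\le u_i/3$ for every $i$. Hence
$$u_{r+3rs}\le r,\qquad\text{where }s=\big\lceil\ln^+(p/r^2)/\ln3\big\rceil.$$

The third term shows that advancing the index from $i$ by $u_i+1$ at least halves $u_i$. Starting from a value at most $r$, the value zero is reached after a total advance of at most
$$\sum_{l=0}^{\lfloor\log_2r\rfloor}\big(2^{-l}r+1\big)\le3r.$$
Since $u_j\ge1$ for $j<t$, we conclude that
$$t\le4r+3rs\le r\big(7+3\ln^+(p/r^2)\big).\qquad\square$$

## 6. Applications

In this section the input data are rational, and "polynomial time" includes polynomial dependence on $\log(1/\varepsilon)$.

### 6.1. Sparse LMIs

The next result needs no boundedness assumption on (1.1).

**Corollary 6.1.** *Let $\mathcal G$ be a graph with $n$ vertices, and let $\mathbf X^{\rm ref}\succeq0$. One can find in polynomial time a positive semidefinite matrix of rank at most*
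$$\mathrm{gd}(\mathcal G)\Big(7+3\ln\frac n{\mathrm{gd}(\mathcal G)}\Big)$$
*that agrees with $\mathbf X^{\rm ref}$ within $\varepsilon$ on the diagonal and on the edges of $\mathcal G$. In particular, any feasible point of an LMI with sparsity graph $\mathcal G$ can be reduced to this rank, to any prescribed accuracy.*

*Proof.* The completion system is bounded, since the matrices of its diagonal constraints sum to $\mathbf I$. Its worst-case rank is $\mathrm{gd}(\mathcal G)$. Its constraints are linearly independent, so Lemma 3.2 at $b=\pi(\mathbf I)$ gives $p\le n\,\mathrm{gd}(\mathcal G)$. Apply Theorem 5.1. □

### 6.2. Hidden Sparsity

Suppose that $\mathbf M_k=\mathbf A_k+\mathbf B_k$, where the $\mathbf A_k$ share a sparsity graph of treewidth $w$ and $\operatorname{rank}[\mathbf B_1\ \cdots\ \mathbf B_p]\le l$. Tang and Toh [5, Theorem 1.6 and Proposition 1.7] prove that a feasible problem (1.1) then has a solution of rank at most
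$$w+1+\tfrac12\big(\sqrt{12l(l+1)+1}-1\big)\le w+2l+1.$$

**Corollary 6.2.** *Under the assumptions of Theorem 1.2(b), suppose that the matrices $\mathbf S^{\rm T}\mathbf M_k\mathbf S$ have such a splitting for some invertible $\mathbf S$. Then a solution with accuracy $\varepsilon$ and rank at most $(w+2l+1)(7+3\ln p)$ can be found in polynomial time, without knowledge of $\mathbf S$, the splitting, the graph, $w$ or $l$.*

*Proof.* Congruence preserves the worst-case rank, which is therefore at most $w+2l+1$. □

### 6.3. Sums of Squares

Let $V$ be a space of real polynomials, given by a basis $v_1,\dots,v_n$ expanded in monomials. Let $p$ be the number of monomials occurring in the products $v_iv_j$. The Pythagoras number $\mathrm{py}(V)$ is the least $r$ such that every sum of squares from $V$ is a sum of $r$ such squares.

**Corollary 6.3.** *Given a polynomial that is a sum of squares from $V$, one can find in polynomial time at most $\mathrm{py}(V)(7+3\ln p)$ elements of $V$ whose squares sum to it, up to $\varepsilon$ in each coefficient.*

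*Proof.* Let $\pi(\mathbf X)$ be the coefficient vector of $\sum_{i,j}X_{ij}v_iv_j$, so that $\mathrm{wr}(\pi)=\mathrm{py}(V)$. Integration over the unit cube gives a rational positive definite combination of the constraint matrices. Apply Theorem 5.1. □

### 6.4. Affine Problems

Consider minimizing the nuclear norm $\|\mathbf W\|_*$ of a rectangular matrix subject to $\operatorname{trace}\{\mathbf N_k\mathbf W\}\le a_k$ for $k=1,\dots,p$. Let $r\ge1$ be the least integer such that, for every feasible $a$, some minimizer has rank at most $r$.

**Corollary 6.4.** *A minimizer of rank at most $R(r,p+1)$ is obtained with probability one from a sequence of exactly solved semidefinite programs.*

*Proof.* Every $\mathbf X\succeq0$ with off-diagonal block $\mathbf W$ has $\operatorname{trace}\{\mathbf X\}\ge2\|\mathbf W\|_*$. The singular value decomposition gives such an $\mathbf X$ with equality and with the same rank as $\mathbf W$. Hence the LMI formed by the $p$ constraints and an upper bound on $\operatorname{trace}\{\mathbf X\}$ is bounded and has worst-case rank $r$. Set the trace bound to twice the optimal nuclear norm, and apply Lemma 2.2 and Theorem 4.2. □

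## 7. Conclusions

For a bounded LMI, any guarantee of low rank that holds for all right-hand sides can be realized in polynomial time, to any accuracy, at the cost of a logarithmic factor. The algorithm needs a certificate of boundedness but no description of the structure behind the guarantee. Up to the same factor, the only obstruction to such a guarantee is a face whose dimension is too large for its rank.

Example 4 shows that the logarithm is necessary when extreme points are chosen arbitrarily. We have not shown that it is necessary for every polynomial-time algorithm, or in Corollary 4.3, and both questions are left open.

## References

[1] R. Madani, S. Sojoudi, G. Fazelnia, and J. Lavaei, "Finding low-rank solutions of sparse linear matrix inequalities using convex optimization," *SIAM J. Optim.*, vol. 27, 2017.

[2] A. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

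[3] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[4] M. Laurent and A. Varvitsiotis, "A new graph parameter related to bounded rank positive semidefinite matrix completions," *Math. Program.*, vol. 145, 2014.

[5] T. Tang and K.-C. Toh, "Exploring chordal sparsity in semidefinite programming with sparse plus low-rank data matrices," arXiv:2410.23849.

[6] S. Sojoudi and J. Lavaei, "Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure," *SIAM J. Optim.*, vol. 24, 2014.

[7] M. Eisenberg-Nagy, M. Laurent, and A. Varvitsiotis, "Complexity of the positive semidefinite matrix completion problem with a rank constraint," arXiv:1203.6602.

[8] N. Bansal, "Constructive algorithms for discrepancy minimization," in *Proc. FOCS*, 2010.

[9] M. Ito and B. F. Lourenço, "A bound on the Carathéodory number," arXiv:1608.07170.

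[10] M. D. Choi, T. Y. Lam, and B. Reznick, "Sums of squares of real polynomials," *Proc. Sympos. Pure Math.*, vol. 58, part 2, 1995.

[11] S. Irani, "Coloring inductive graphs on-line," *Algorithmica*, vol. 11, 1994.

[12] M. Fazel, H. Hindi, and S. Boyd, "Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices," in *Proc. American Control Conference*, 2003.

[13] M. Belk and R. Connelly, "Realizability of graphs," *Discrete Comput. Geom.*, vol. 37, 2007.

[14] A. M.-C. So and Y. Ye, "A semidefinite programming approach to tensegrity theory and realizability of graphs," in *Proc. SODA*, 2006.

[15] U. Feige, M. Hajiaghayi, and J. R. Lee, "Improved approximation algorithms for minimum weight vertex separators," *SIAM J. Comput.*, vol. 38, 2008.

[16] B. Legat, C. Yuan, and P. A. Parrilo, "Low-rank univariate sum of squares has no spurious local minima," *SIAM J. Optim.*, vol. 33, 2023.

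[17] G. Blekherman, R. Sinn, M. Velasco, and S. Zhang, "Spurious local minima in nonconvex sum-of-squares optimization," arXiv:2411.02208.

[18] A. Gyárfás and J. Lehel, "On-line and first fit colorings of graphs," *J. Graph Theory*, vol. 12, 1988.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
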